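# Ham-Sandwich Cuts for Deep Multiple Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The catline of Hubert and Rousseeuw bisects two subsets of the data, chosen without looking at the responses, and always has regression depth at least $n/3$. We ask how much of this survives with $p$ parameters, where no method can guarantee more than about $n/(p+1)$. For every design in general position we construct $p$ subsets such that, whatever the responses, every simultaneous bisector has depth at least $n/(12p-6)-\sqrt{np\log 2n}$. For large $p$, and $n$ large in terms of $p$, we obtain $(1-6p^{-1/8})\,n/(2p)$, which is optimal up to a factor $2+o(1)$. Earlier constructions of this kind give a fraction that is exponentially small in $p$. For $p\ge3$ we show that rules built on $p+1$ groups, as the catline is, cannot guarantee the fraction $1/(p+1)$. Finally, if real scores are allowed in place of subsets, depth $(1+1/5000)\,n/(2p)$ can be guaranteed at every design in general position. For large $n$ this exceeds what weighted $L^1$ regression can guarantee.

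*Keywords and phrases:* Breakdown value; Catline; Ham-sandwich theorem; Regression depth; Sign equations.

*AMS classification numbers:* 62F35, 62J05, 52C35

## 1 Introduction

Divide a bivariate data set into a left, middle and right third $L$, $M$, $R$. Hubert and Rousseeuw (1998) observed that a line bisecting both $L\cup M$ and $M\cup R$ has regression depth at least $n/3$, and called it the *catline*. The two sets depend only on the design. Two fixed linear equations in the residual signs therefore force the largest fraction that any line can be sure to reach.

With $p$ parameters a fit of depth $n/(p+1)$ always exists (Amenta et al. 2000, Mizera 2002), but the proofs do not supply such equations. Bern and Eppstein (2002) did carry the bisection idea over, using $p$ subsets of the design that no hyperplane cuts simultaneously. The known guarantees for the size of such subsets decay at least exponentially in $p$ (see also Bukh and Vasileuski 2023), and so does the resulting depth.

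In this paper we show that one ham-sandwich cut suffices for depth of the optimal order $n/p$. Our subsets overlap heavily and are not separated at all. What we require is only that no hyperplane in the design space comes close to bisecting all of them.

The constructions start from a standardization of the design in the manner of Tyler (1987), Kent and Tyler (1991) and Forster (2002). Cherapanamjeri (2024) brought this tool to location depth, and Dutta and Dutta (2026) used it to reach half of the centerpoint bound. In regression the same counting argument gives depth $n/(2p)$ for a weighted $L^1$ fit, a GM-estimator of the type studied by Maronna and Yohai (1991). We treat that bound as a benchmark and do not claim it as new.

Section 2 defines the rules we consider. Section 3 constructs the subsets, and shows that for large $p$ they asymptotically match the benchmark. Section 4 gives upper bounds, one of which shows that the exact mechanism of the catline works only in simple regression. Section 5 shows that general sign equations go beyond the benchmark in every dimension, and Section 6 treats the breakdown value. Whether general sign equations can reach $n/(p+1)$ for $p\ge3$ remains open.

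## 2 Regression depth and sign rules

Let $p=d+1\ge2$ and $n\ge p$. The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$. Throughout, the design $x_1,\dots,x_n$ is in *general position*, meaning that any $p$ of its points are affinely independent. A fit $\theta\in\mathbb R^p$ has residuals $r_i=y_i-\langle\theta,(1,x_i)\rangle$.

Let $H\subset\{-1,1\}^n$ be the set of *halfspace patterns* $h=(\operatorname{sgn}\ell(x_i))_i$, where $\ell$ is an affine function that vanishes at no $x_i$. We have $\#H\le 2n^d$ (Cover 1965). The following notion is due to Rousseeuw and Hubert (1999).

**Definition 1.** The **regression depth** of $\theta$ is $rdepth(\theta)=\min_{h\in H}\#\{i;\ r_ih_i\le0\}$.

**Definition 2.** A **sign rule** $\varphi$ is a list of scores $\varphi_1,\dots,\varphi_n\in\mathbb R^p$ chosen from the design alone. A vector $s\in[-1,1]^n$ is **balanced** if $\sum_i s_i\varphi_i=0$. A fit is a **solution** if some balanced $s$ satisfies $s_i=\operatorname{sgn}r_i$ whenever $r_i\ne0$. The **guaranteed depth** $G(\varphi)$ is the smallest regression depth of any solution, for any responses.

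**Definition 3.** A **bisection rule** is a sign rule with scores in $\{0,1\}^p$.

A bisection rule is thus a list of $p$ subsets of the observations. Its solutions are the ham-sandwich cuts of these subsets, where an observation on the hyperplane may be divided between the two sides.

**Examples.** The catline and the line of Brown and Mood (1951) come from bisection rules. The scores $\varphi_i=w_i(1,x_i)$ with $w_i\ge0$ give weighted $L^1$ regression.

The responses can be eliminated from the problem. Put
$$D(\varphi)=\tfrac12\min\{\|s-h\|_1;\ s\text{ balanced},\ h\in H\}.$$

**Lemma 1.** *Every sign rule satisfies $D(\varphi)\le G(\varphi)\le D(\varphi)+p$. If $D(\varphi)>d$, then a solution exists for all responses.*

(The proofs are collected in the Appendix.) Any $d$ subsets of $\mathbb R^d$ have a common bisecting hyperplane. By Lemma 1, our task is to find $d+1$ subsets for which this fails by a wide margin.

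## 3 Bisecting $p$ sets

**Theorem 1.** *For every $p\ge2$ and every design in general position there is a bisection rule with*
$$G(\varphi)\ \ge\ D(\varphi)\ \ge\ \frac{n}{12p-6}-\sqrt{np\log 2n}.$$

**Theorem 2.** *There is an absolute constant $p_0$ such that for $p\ge p_0$ and $n\ge n_0(p)$, every design in general position has a bisection rule with*
$$G(\varphi)\ \ge\ D(\varphi)\ \ge\ \bigl(1-6p^{-1/8}\bigr)\frac n{2p}.$$

One would like to round good real scores at random to zeros and ones. The obstacle is that indicators are nonnegative. Imitating scores of both signs uses up one equation, and we have none to spare. We therefore standardize the design so that this equation, which is only a crude count of residual signs, can also serve for the intercept.

We write $\operatorname{ave}$ for the average over $i$, and $|\cdot|$ for the Euclidean norm.

**Lemma 2.** *Let $N$ be the $\ell^1$ norm or the Euclidean norm on $\mathbb R^d$, with dual norm $N_*$, and let $0<\alpha<d/p$. There is an invertible affine map $x_i\mapsto z_i$ with the following properties. Put*
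$$w_i=\frac1{1+N(z_i)},\qquad \bar z=\frac{\operatorname{ave}(w_iz_i)}{\operatorname{ave}(w_i)},\qquad g_i=w_i(z_i-\bar z).$$

(a) *We have $\operatorname{ave}(w_i)=1-\alpha$ and $N(\bar z)\le\alpha/(1-\alpha)$. In the Euclidean case, $|\bar z|\le\alpha/((1-\alpha)\sqrt d)$.*

(b) *For each $h\in H$ there is a vector $u$ with $N_*(u)=1$ and*
$$\operatorname{ave}\bigl(h_i\langle u,g_i\rangle\bigr)\ \ge\ \frac\alpha d\left(1-\frac{|\operatorname{ave}(w_ih_i)|}{1-\alpha}\right).\tag{3.1}$$

Note that $N(g_i)\le1$ for all $i$ as soon as $N(\bar z)\le1$.

The sets of Theorem 1 are now easy to describe. Take the $\ell^1$ norm and $\alpha=1/3$. Then each $g_i$ lies in the convex hull of the signed unit vectors $\pm e_1,\dots,\pm e_d$. Give observation $i$ a random label $\xi_i\in\{\pm e_1,\dots,\pm e_d\}$ with mean $g_i$, independently over $i$, and let $B_j^\pm=\{i;\ \xi_i=\pm e_j\}$. The $p$ sets are
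$$A_0=\{1,\dots,n\},\qquad A_1=\bigcup_{j=1}^d B_j^+,\qquad A_j=(A_1\setminus B_j^+)\cup B_j^-\quad(2\le j\le d).\tag{3.2}$$
For Theorem 2 we use the Euclidean norm, take $\alpha$ close to 1, and spread each $g_i$ thinly over all $p$ membership probabilities.

**Remark.** One may prefer to say that a set is bisected when neither open halfspace contains more than half of it. If at most $p$ residuals vanish, the residual signs then sum to at most $p$ in absolute value over each set. The proofs of Theorems 1 and 2 still apply, and lose only an additive term depending on $p$.

## 4 Upper bounds

Part (a) of the next theorem is the moment curve example of Rousseeuw and Hubert (1999). Parts (b) and (c) are elementary, and (c) is in the spirit of the breakdown bounds of Maronna, Bustos and Yohai (1979). We include them for comparison.

**Theorem 3.** (a) *At the design $x_i=(i,i^2,\dots,i^d)$, every sign rule has $G\le n/(p+1)+2p$.*

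(b) *At every design in general position, every rule that bisects $p$ disjoint sets has $G\le n/(2p)+2p$.*

(c) *If $p$ divides $n$, there is a design in general position at which every weighted $L^1$ rule has $G\le n/(2p)+p$.*

By (a), Theorem 1 has the right order and Theorem 2 is within a factor $2+o(1)$ of the optimum.

For $p=2$ the bound (b) is the fraction $1/4$ of the Brown–Mood line. The catline reaches $1/3$ by using three groups where Brown and Mood use two. It is natural to hope that $p+1$ groups give $1/(p+1)$ in general. This fails, even if the groups and their scores may be arbitrary.

**Theorem 4.** *Let $p\ge3$. Consider designs in general position whose empirical distributions converge weakly, as $n\to\infty$, to a distribution with an everywhere positive density on $\mathbb R^d$. Let $G_n$ be the largest guaranteed depth of a sign rule whose scores take at most $p+1$ distinct values. Then*
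$$\limsup_{n\to\infty}\frac{G_n}n<\frac1{p+1}.$$

For instance, this applies almost surely to gaussian designs.

## 5 Beyond weighted $L^1$

The fraction $1/(2p)$ appears in Theorem 2 and twice in Theorem 3, so one might suspect that it is the true limit for sign rules as $p$ grows. It is not.

**Theorem 5.** *For every $p\ge2$ and every design in general position there is a sign rule, with real scores, such that*
$$G(\varphi)\ \ge\ D(\varphi)\ >\ \Bigl(1+\frac1{5000}\Bigr)\frac n{2p}.$$

We have not optimized the constant. The point is that the gain does not depend on $p$.

The idea is as follows. After Forster's standardization, the weighted $L^1$ rule can have a solution of depth near $n/(2p)$ only because of a tight cluster of about $n/p$ design points, half of whose signs disagree with a halfspace pattern. We show that all the offending sign vectors for a given cluster are positively correlated with one fixed vector. That vector is obtained from two offending affine functions that are nearly as far apart as possible. We then let the equation of the cluster draw on it. This plays the part of the middle third $M$, which in the catline supports the equations of both $L$ and $R$.

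## 6 Breakdown value

Since the scores do not depend on the responses, the solution set of a sign rule is regression and scale equivariant. A solution also remains one when the sizes of its residuals change but their signs do not. Depth yields resistance to outliers by the usual argument (Rousseeuw and Hubert 1999).

**Corollary 1.** *Let $b$ be the lower bound in Theorem 1, 2 or 5, under the assumptions of that theorem, and suppose that $b>d$. Let an estimator return any solution of the corresponding rule. Then it stays bounded when fewer than $b-d$ observations $(x_i,y_i)$ are replaced arbitrarily, as long as the design remains in general position.*

Thus bisecting $p$ sets can resist a fraction of order $1/p$ of outliers, including leverage points. We do not claim the other properties of the catline: uniqueness, Fisher-consistency and a fast algorithm are not established for these rules.

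## 7 Appendix: Proofs

We use the following form of the ham-sandwich theorem.

**(HS)** *Let $r:\mathbb R^{m+1}\to\mathbb R^n$ be linear, and take any $m$ homogeneous linear equations on $\mathbb R^n$. There are $\omega\ne0$ and $s\in[-1,1]^n$ such that $s$ satisfies the equations and $s_i=\operatorname{sgn}r_i(\omega)$ whenever $r_i(\omega)\ne0$.*

Indeed, by the Borsuk–Ulam theorem the vector $(\tanh(k\,r_i(\omega)))_i$ satisfies the equations for some unit vector $\omega$. Let $k\to\infty$ along a convergent subsequence.

A nonzero affine function vanishes at no more than $d$ design points. Applying (HS) to the space of affine functions therefore gives:

**(HS′)** *Any $d$ homogeneous linear equations have a solution $s'\in[-1,1]^n$ with $\|s'-h\|_1\le2d$ for some $h\in H$.*

**Proof of Lemma 1:** If $\theta$ is a solution with balanced vector $s$, then $s_i=h_i$ whenever $r_ih_i>0$. Hence $\frac12\|s-h\|_1\le\#\{i;\ r_ih_i\le0\}$, and $D\le G$.

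For fixed $h$, the function $\|s-h\|_1=n-\langle s,h\rangle$ is affine on the polytope of balanced vectors. So $D$ is attained at a vertex $s$, which has at most $p$ entries different from $\pm1$. Put $y_i=0$ at those entries and $y_i=s_i$ elsewhere. Then $\theta=0$ is a solution of depth at most $D+p$.

For existence apply (HS) with $m=p$ to $r_i(\theta_0,\theta)=\theta_0y_i-\langle\theta,(1,x_i)\rangle$. If $\theta_0=0$, the resulting balanced vector is within $2d$ of $H$, so $D\le d$. Otherwise $\theta/\theta_0$ is a solution.

**Proof of Lemma 2:** Among invertible affine maps $z_i=Ax_i+a$ we minimize
$$\Phi=S-\frac\alpha d\log|\det A|,\qquad S=\operatorname{ave}\log(1+N(z_i)).$$
For each set $I$ of $p$ indices, Hadamard's inequality gives
$$|\det A|\cdot|\det(1,x_i)_{i\in I}|=|\det(1,z_i)_{i\in I}|\le\prod_{i\in I}(1+N(z_i)).$$
Take logarithms and average over $I$. By general position, $\log|\det A|\le pS+C$ for a constant $C$. Since $\alpha p/d<1$, it follows that $S$ is bounded on each sublevel set of $\Phi$. On such a set $(A,a)$ is then bounded, and $|\det A|$ is bounded away from zero because $S\ge0$. Hence a minimizer exists.

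(a) Differentiating $\Phi$ along $z\mapsto(1+t)z$ gives $\operatorname{ave}(w_iN(z_i))=\alpha$. As $w_iN(z_i)=1-w_i$, the first two claims follow. In the Euclidean case, differentiating along $z\mapsto z+t\langle u,z\rangle u$ with $|u|=1$ gives
$$\operatorname{ave}\bigl(w_i\langle u,z_i\rangle^2/|z_i|\bigr)=\alpha/d,$$
where terms with $z_i=0$ count as zero. By the Cauchy–Schwarz inequality, $|\operatorname{ave}(w_i\langle u,z_i\rangle)|\le\alpha/\sqrt d$.

(b) Write $h_i=\operatorname{sgn}\ell(z_i)$ with $\ell(z)=\langle u,z\rangle+u_0$. After a small perturbation and a rescaling we may assume that $N_*(u)=1$. Choose $e$ with $N(e)=1=\langle u,e\rangle$. For $t>0$, the map $z\mapsto z+t\ell(z)e$ multiplies the determinant by $1+t$, and increases $N(z_i)$ by at most $t|\ell(z_i)|$. Letting $t\downarrow0$, minimality gives
$$Q:=\operatorname{ave}(w_i|\ell(z_i)|)\ge\alpha/d.$$
Now $\langle u,g_i\rangle=w_i(\ell(z_i)-\ell(\bar z))$ and $|\ell(\bar z)|\le Q/(1-\alpha)$. Therefore
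$$\operatorname{ave}(h_i\langle u,g_i\rangle)=Q-\ell(\bar z)\operatorname{ave}(w_ih_i)\ge Q\left(1-\frac{|\operatorname{ave}(w_ih_i)|}{1-\alpha}\right).$$
The last factor is nonnegative, so (3.1) follows.

**Proof of Theorem 1:** We use the labels $\xi_i$ and the sets (3.2). Put $t=\sqrt{2np\log2n}$. For $h\in H$ and $u\in\{-1,1\}^d$, the inequality of Hoeffding (1963) shows that
$$\sum_i h_i\langle u,g_i-\xi_i\rangle\le t\tag{7.1}$$
fails with probability at most $e^{-t^2/(2n)}=(2n)^{-p}$. There are at most $2^pn^d<(2n)^p$ pairs $(h,u)$. Fix labels for which (7.1) holds for all of them. By linearity it then holds whenever $\|u\|_\infty\le1$.

For $j\ge2$, the $j$-th coordinate of the label is $1_{A_1}-1_{A_j}$. The sum of all its coordinates is $2\cdot1_{A_1}-1_{A_0}$. Hence every balanced $s$ satisfies $\sum s_i=0$ and $\sum s_i\xi_i=0$.

Take a balanced $s$ and $h\in H$, and put $\Delta=\operatorname{ave}|s_i-h_i|$. Then $|\operatorname{ave}(h_i)|\le\Delta$, so
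$$|\operatorname{ave}(w_ih_i)|\le\Delta+\operatorname{ave}(1-w_i)=\Delta+\tfrac13.$$
For the vector $u$ of Lemma 2(b) we have $|\langle u,\xi_i\rangle|\le1$, so
$$\operatorname{ave}(h_i\langle u,\xi_i\rangle)=\operatorname{ave}((h_i-s_i)\langle u,\xi_i\rangle)\le\Delta.$$
Together with (3.1) and (7.1) this gives
$$\Delta+\frac tn\ \ge\ \frac1{3d}\Bigl(\frac12-\frac32\Delta\Bigr).$$
Thus $\Delta\ge1/(6d+3)-t/n$, and $D\ge n/(12p-6)-t/2$.

**Proof of Theorem 2:** All inequalities below are for sufficiently large $p$. Put
$$\eta=p^{-1/8},\qquad\lambda=\eta^{-1}\log p.$$
Apply Lemma 2 with the Euclidean norm and $\alpha=1-\eta$. Then $|\bar z|\le1/(\eta\sqrt d)\le1$, so $|g_i|\le1$.

*Step 1: a rotation.* Let $R_0$ be a $p\times d$ matrix whose columns are orthonormal and orthogonal to $\mathbf 1=(1,\dots,1)$. Its rows have norm at most 1. Put $R=R_0U$, with $U$ a uniformly distributed orthogonal matrix. Call $i$ *exceptional* if $\lambda\|Rg_i\|_\infty>\eta^2$.

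A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$ (Ball 1997, Lemma 2.2). So $i$ is exceptional with probability at most
$$2p\exp\bigl(-p^{1/4}/(4\log^2p)\bigr)\le p^{-2}.$$
Fix $R$ such that at most $n/p^2$ indices are exceptional. Put $g_i'=0$ for these, and $g_i'=g_i$ for the others.

*Step 2: the sets.* Let the entries $\varphi_{ij}\in\{0,1\}$ be independent, with
$$P(\varphi_{ij}=1)=\tfrac12w_i+\eta^2+\lambda(Rg_i')_j.$$
These numbers lie in $[0,\frac12+2\eta^2]\subset[0,1]$. Define the linear functions of the scores
$$a_i=\langle\mathbf 1,\varphi_i\rangle/p\in[0,1],\qquad\xi_i=R^t\varphi_i/\lambda.$$
Their means are $w_i/2+\eta^2$ and $g_i'$.

For a unit vector $u$ we have $|Ru|=1$, so Hoeffding's inequality gives $P(|\langle u,\xi_i-g_i'\rangle|>t)\le2e^{-2\lambda^2t^2}$. The excess $\zeta_i(u)=(|\langle u,\xi_i\rangle|-1-\eta)_+$ therefore has mean at most
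$$\int_\eta^\infty2e^{-2\lambda^2t^2}dt\le e^{-2\log^2p}\le\tfrac13p^{-2}.$$
For $n\ge n_0(p)$ we can fix an outcome such that, for all $h\in H$ and all unit vectors $u$,
$$|\operatorname{ave}(h_i(a_i-\tfrac12w_i-\eta^2))|\le p^{-2},\quad|\operatorname{ave}(h_i(\xi_i-g_i'))|\le p^{-2},\quad\operatorname{ave}\zeta_i(u)\le p^{-2}.\tag{7.2}$$
Indeed, the summands are independent over $i$ and bounded in terms of $p$, so a deviation of a fixed size from the mean has probability exponentially small in $n$. There are at most $2n^d$ patterns $h$. Since $\zeta_i$ is $\sqrt p$-Lipschitz in $u$, it suffices to treat a finite net of vectors $u$ whose size depends only on $p$.

*Step 3: the bound.* A balanced $s$ satisfies $\sum s_ia_i=0$ and $\sum s_i\xi_i=0$. Let $h\in H$ and $\Delta=\operatorname{ave}|s_i-h_i|$. We may assume that $\Delta\le1/p$. Since $|\operatorname{ave}(h_ia_i)|\le\Delta$, (7.2) gives
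$$|\operatorname{ave}(w_ih_i)|\le2(\Delta+\eta^2+p^{-2})\le3\eta^2.$$
By (3.1) there is a unit vector $u$ with
$$\operatorname{ave}(h_i\langle u,g_i\rangle)\ge(1-\eta)(1-3\eta)/d\ge(1-4\eta)/p.$$
On the other hand, Step 1 and (7.2) give
$$\operatorname{ave}(h_i\langle u,g_i\rangle)\le\operatorname{ave}((h_i-s_i)\langle u,\xi_i\rangle)+2p^{-2}\le(1+\eta)\Delta+4p^{-2}.$$
As $4/p\le\eta$, we obtain $(1+\eta)\Delta\ge(1-5\eta)/p$, and hence $\Delta\ge(1-6\eta)/p$.

**Proof of Theorem 3:** (a) Apply (HS) to the polynomials in $i$ of degree at most $p$. We obtain a balanced $s$ that agrees, outside at most $p$ indices, with the sign of a nonzero polynomial. If this polynomial changes sign $p$ times, reverse the sign on the one of the $p+1$ intervals that contains the fewest design points. In all cases at most $d$ sign changes remain, which gives a halfspace pattern. So $D\le n/(p+1)+p$, and Lemma 1 applies.

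(b) By (HS′) choose $s'$ with sum zero over each of the $d$ largest sets. Setting it to zero on the remaining set, which has at most $n/p$ elements, makes it balanced. So $D\le n/(2p)+d$.

(c) Let $m=n/p$ and $0<\epsilon<1/n$. Put $m$ points near each vertex of a simplex, with all barycentric coordinates within $\epsilon$ of those of the vertex. We may assume that the weights are not all zero. Take the cluster of largest total weight $W$, and let $\beta$ be its barycentric coordinate. Its $\lfloor m/2\rfloor+1$ heaviest points form a set $T$ of weight $W_T\ge W(m+1)/(2m)$.

Put $y_i=\beta(x_i)$ on $T$ and $y_i=0$ elsewhere. The weighted $L^1$ loss of the zero fit exceeds that of the fit $\beta$ by at least $2W_T-W-\epsilon pW>0$. So every minimizer is a nonzero affine function $\ell$. Its residuals outside $T$ are $-\ell(x_i)$, and hence its depth is at most $\#T+d\le m/2+p$.

**Proof of Theorem 4:** Otherwise, by Lemma 1, along a subsequence there are such rules with $D\ge n/(p+1)-o(n)$. Divide the indices into nonempty groups $C_0,\dots,C_p$ of constant score, with sizes $n_j$, and put $m_j(s)=\sum_{i\in C_j}s_i$.

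The $p+1$ scores satisfy a nontrivial linear relation, with coefficients $a_j$. Rescale and renumber so that $|a_j|\le n_j$ for all $j$ and $a_0=n_0$. Given $s'\in[-1,1]^n$ and $|\tau|\le1$, we can move the entries of $s'$ on each $C_j$ in a single direction until their sum is $\tau a_j$. The result is balanced. So every $s'$ supplied by (HS′) satisfies
$$2D\le2d+\sum_j|m_j(s')-\tau a_j|\qquad\text{for all }|\tau|\le1.\tag{7.3}$$

Fix $k\ge1$. First impose the $d$ equations $m_j=0$ for $j\ne0,k$, and take $\tau=0$. This gives $2D\le2d+n_0+n_k$. Next impose instead $m_j=(m_0/a_0)a_j$ for $j\ne0,k$. Call the resulting vector $s^k$, and put $\tau_k=m_0(s^k)/a_0$. This gives
$$2D\le2d+|m_k(s^k)-\tau_ka_k|\le2d+2n_k.\tag{7.4}$$
Since the $n_j$ sum to $n$, these bounds force $n_j=n/(p+1)+o(n)$ for every $j$. Then (7.4) is an equality up to $o(n)$, so
$$|a_k|=n_k-o(n),\qquad|\tau_k|\to1,\qquad m_k(s^k)=-\tau_ka_k+o(n).$$
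The same construction now works for $k=0$, with $C_1$ as the reference group. The ratio $\tau_0=m_1(s^0)/a_1$ may exceed 1 in absolute value by $o(1)$, which costs only $o(n)$ in (7.3).

Changing signs if necessary, assume that each $\tau_k\to1$. Let $h^k\in H$ be the pattern close to $s^k$. Apart from $o(n)$ indices, $h^k$ equals $-\operatorname{sgn}a_k$ on $C_k$, and $\operatorname{sgn}a_j$ on every other $C_j$. Since $p\ge3$ we may consider $h^0,h^1,h^2,h^3$. Any two of them differ on a fraction of the design tending to $2/(p+1)\in(0,1)$. The fraction on which exactly two of the four are positive tends to zero.

Normalize the four affine functions that define these patterns, and pass to nonzero limits $\ell_0,\dots,\ell_3$ along a subsequence. The limit distribution gives no mass to hyperplanes, so the frequencies of the sign combinations converge to their probabilities. Hence no two $\ell_k$ are proportional. As the density is positive, there is no point where two are positive and two are negative.

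Regard the $\ell_k$ as linear forms on $\mathbb R^p$. The set where two are positive and two are negative is an open symmetric cone that misses $\{1\}\times\mathbb R^d$, so it is empty. But along a generic half circle from a point to its antipode, the four signs change one at a time. The number of positive signs moves from some $j$ to $4-j$ in unit steps, and so takes the value 2. This is a contradiction.

**Proof of Theorem 5:** Forster (2002) proved that for $n\ge p$ vectors in $\mathbb R^p$, any $p$ of which are linearly independent, there is an invertible linear map whose normalized images $v_i$ satisfy $\sum v_iv_i^t=(n/p)I$. Apply this to the vectors $(1,x_i)$.

For a function $f$ on $\{1,\dots,n\}$ write $\int f=\frac pn\sum_if(i)$ and $\|f\|=\int|f|$. Let $V$ be the space of functions $f_u(i)=\langle u,v_i\rangle$ with $u\in\mathbb R^p$. Then $H$ consists of the sign patterns of the members of $V$ that have no zeros. We have
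$$\int f_u^2=|u|^2,\qquad\max|f_u|\le|u|,\qquad\text{and hence}\quad\|f_u\|\ge|u|.\tag{7.5}$$
(For the weighted $L^1$ scores $v_i$ this gives the benchmark $D\ge n/(2p)$. Indeed, if $|u|=1$, $h=\operatorname{sgn}f_u$ and $\int sf_u=0$, then $\int|s-h|\ge\|f_u\|\ge1$.)

Put $\delta=1/1600$, $\kappa=1/5000$ and $\varepsilon=0.092$. Consider pairs $(u,s)$ in which $|u|=1$, the function $f_u$ has no zeros, and $s\in[-1,1]^n$. Write $h=\operatorname{sgn}f_u$. Call the pair *critical* if
$$\int|s-h|\le1+\kappa\qquad\text{and}\qquad\Bigl|\int sf\Bigr|\le\delta\|f\|\ \text{ for all }f\in V.$$
Call it *$k$-critical* if in addition $f_u(k)>1-2\delta$. These notions depend only on the design.

*Step 1. If $(u,s)$ is $k$-critical and $q\in V$ satisfies $q(k)=0$, then*
$$\int|s-h|\,|q|\le\varepsilon\|q\|\qquad\text{and}\qquad\Bigl|\int hq\Bigr|\le\varepsilon\|q\|.\tag{7.6}$$

Put $t=|s-h|=1-sh$. Then
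$$\int t|f_u|=\|f_u\|-\int sf_u\ge(1-\delta)\|f_u\|\ge1-\delta.$$
Apply the triangle inequality to the planar unit vectors $(|f_u|,\sqrt{1-f_u^2})$, weighted by $t$. This gives
$$\int t\sqrt{1-f_u^2}\le\sqrt{(1+\kappa)^2-(1-\delta)^2}\le\sqrt{2(\kappa+\delta)}<0.0407.$$
Write $q=f_c$. As $c\perp v_k$, we have $|\langle c,u\rangle|\le|c|\sqrt{1-f_u(k)^2}\le2\sqrt\delta\,|c|=0.05|c|$. Decomposing $v_i$ along $u$ and its orthogonal complement yields
$$|q(i)|\le|c|\Bigl(0.05+\sqrt{1-f_u(i)^2}\Bigr).$$
Therefore $\int t|q|\le0.091|c|\le0.091\|q\|$. Adding $|\int sq|\le\delta\|q\|$ completes the proof of (7.6).

*Step 2. For each $k$ there is a function $\psi_k$ with $\|\psi_k\|\le1$ such that $\int s\psi_k\ge1/3$ for all $k$-critical pairs $(u,s)$.*

If there are no such pairs, take $\psi_k=0$. Otherwise attach to each pair the function $F=f_u/f_u(k)$, whose sign pattern is $h$. For two pairs, $F-F'$ vanishes at $k$, and it has the sign of $h$ wherever $h\ne h'$. So (7.6) gives
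$$\int_{h\ne h'}|F-F'|=\frac12\int(h-h')(F-F')\le\varepsilon\|F-F'\|.\tag{7.7}$$
Let $\Lambda$ be the supremum of $\|F-F'\|$ over any two $k$-critical pairs. It is finite. It is also positive, because a pair stays $k$-critical when $u$ is moved slightly on the sphere. Choose two pairs such that $q=F^0-F^1$ has $\|q\|\ge4\Lambda/5$, and put
$$\psi_k=\frac{h^0+h^1}2\cdot\frac{|q|}{\|q\|}.$$
Clearly $\|\psi_k\|\le1$. By (7.7), the set $B=\{h^0=h^1\}$ satisfies $\int_B|q|\ge(1-\varepsilon)\|q\|$.

Now take any $k$-critical pair $(u,s)$. On $B'=B\cap\{h\ne h^0\}$ the pattern $h$ differs from both $h^0$ and $h^1$. Since $|q|\le|F-F^0|+|F-F^1|$, two applications of (7.7) give
$$\int_{B'}|q|\le2\varepsilon\Lambda\le\tfrac52\varepsilon\|q\|.$$
Hence
$$\int h\psi_k=\frac{\int_B|q|-2\int_{B'}|q|}{\|q\|}\ge1-6\varepsilon.$$
The first inequality in (7.6) then gives $\int s\psi_k\ge1-7\varepsilon>1/3$.

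*Step 3. The rule.* Define
$$\varphi_i=v_i+\delta\,\frac pn\sum_{k=1}^n\psi_k(i)\,v_k.$$
Let $s$ be balanced, and put $\rho(k)=\int s\psi_k\in[-1,1]$. The balance equations say that
$$\int(s+\delta\rho)f=0\qquad\text{for all }f\in V.\tag{7.8}$$
Suppose that $\int|s-h|\le1+\kappa$ for some $h\in H$. Write $h=\operatorname{sgn}f$ with $f=f_u$ and $|u|=1$. By (7.8), both $(u,s)$ and $(-u,-s)$ are critical. Step 2 then shows that $h(k)\rho(k)\ge1/3$ whenever $|f(k)|>1-2\delta$.

Let $J$ be the integral of $|f|$ over the remaining indices. By (7.5),
$$\|f\|-1=\int|f|(1-|f|)\ge2\delta J.$$
Consequently
$$\int sf\ge\|f\|-(1+\kappa)\ge2\delta J-\kappa,\qquad\int\rho f\ge\tfrac13(\|f\|-J)-J\ge\tfrac13-2J.$$
Inserting these in (7.8) gives $0\ge\delta/3-\kappa=1/4800-1/5000$, which is false. So $\|s-h\|_1>(1+\kappa)n/p$ for every balanced $s$ and every $h\in H$, as required.

**Proof of Corollary 1:** Solutions exist by Lemma 1. Suppose that replacing $k$ observations yields solutions $\theta_m$ with $|\theta_m|\to\infty$. Along a subsequence, $\theta_m/|\theta_m|$ converges to the coefficient vector of a nonzero affine function $\ell$. For large $m$, the residuals of the retained observations have the sign of $-\ell$, except at the at most $d$ of them where $\ell$ vanishes. Hence $b\le rdepth(\theta_m)\le k+d$.
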